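# Thermalization of a Nanoscale System in an Interacting Lattice with One Large Random-Matrix Grain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cluster of sites coupled at arbitrary strength to a nonrandom interacting lattice. Randomness enters through a single $N$-level grain attached to finitely many sites, whose bandwidth and coupling may be arbitrarily small. We assume that the contact operators generate the charge-neutral observables under time evolution, and that the dynamics far from the grain is not periodic. Both conditions are verified for Hubbard and XXZ lattices in any dimension, with suitable contacts and any bounded on-site potential. We prove that, in the limit $N\to\infty$, every local disturbance of a pure thermal phase decays, at any nonzero temperature. If the phase is a limit of finite-volume Gibbs states, we also treat a finite grain in an arbitrarily large lattice. The cluster is then near equilibrium for most times in every sufficiently long window, and eigenstate thermalization holds in thermal mean, with errors that vanish as $N\to\infty$. No relaxation rate is obtained.

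---

A small part of a closed interacting quantum system is expected to reach a thermal state, with the rest acting as its bath. The usual explanation is the eigenstate thermalization hypothesis (ETH) [1]. Proofs have required a simplified bath. Return to equilibrium has been established for weak coupling to free fields [2], but for interacting baths these methods need mixing assumptions that have not been verified [3], and strong coupling raises further difficulties [4]. Random matrix models give detailed relaxation laws [5] and rigorous forms of ETH [6], but their random term acts on the whole Hilbert space and discards the locality of the bath. For translation-invariant lattices there are results on most eigenstates and on infinite-time averages [7]. These give no relaxation time that stays finite as the lattice grows.

Genway, Ho and Lee [8] studied a cluster in an optical lattice after the barrier around it is lowered. They replaced the coupling by a banded random matrix in the eigenbasis of the bath, and argued that the cluster thermalizes even at strong coupling. They left the inclusion of bath correlations as an open problem. In this Letter we keep all of these correlations: the lattice, the cluster and the hopping between them are left as they are. Random matrices survive only in one grain, whose size does not grow with the lattice.

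The idea that one chaotic grain can thermalize its surroundings comes from the avalanche theory of localization [9], and there is numerical evidence that one impurity produces ETH in integrable chains [10]. We prove a statement of this kind for a large grain, under two algebraic conditions on the lattice. We assume no decay of its time correlations, and it may be integrable, chaotic or strongly disordered.

***The model.***— Each site of $\mathbb Z^D$ carries the same finite spin, or the same finite set of fermion modes. For fermions, observables and density matrices are understood to be even. The lattice Hamiltonian $H_0=\sum_x h_x$ has finite range and uniformly bounded terms, and includes any chemical potential. It need not be translation invariant. We write $\tau_t$ for its Heisenberg evolution.

Let $\omega$ be a *pure thermal phase*, meaning a factor KMS state for $\tau$ at inverse temperature $0\le\beta<\infty$ [11]. In its GNS representation, the observables generate a von Neumann algebra $\mathfrak M$ with trivial center.

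The grain has Hilbert space $\mathbb C^N$. The total Hamiltonian is

$$
H=H_0+V,\qquad V=H_G+\sum_{a=0}^{k}\Xi_a\otimes B_a,\qquad B_0=\kappa\mathbb 1,\quad \kappa>0. \tag{1}
$$

The matrix $H_G$ is deterministic and bounded uniformly in $N$, and its eigenvalue distribution converges to a measure $\nu$. The $\Xi_a$ are independent GUE or GOE matrices, normalized so that their limiting spectrum is $[-2,2]$. The *contact operators* $B_1,\dots,B_k$ are fixed self-adjoint local observables. For example, $V-H_G$ can be one GUE matrix acting on the grain and a few spins.

The energy scale of the grain is $w=\sup_N\|H_G\|+2\sum_a\|B_a\|$. It can be as small as we like, so the grain is not a heat reservoir.

Fix a charge $Q=\sum_xq_x$, where the $q_x$ are translates of one on-site observable. An observable is *neutral* if it commutes with $Q$. The choice $Q=0$ is allowed. Our hypotheses are as follows.

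**(H1)** The von Neumann algebra $\mathfrak N\subset\mathfrak M$ generated by all $\tau_t(B_a)$ contains every neutral local observable.

**(H2)** There are sites $x_n\to\infty$ such that $H_0$, shifted by $-x_n$, converges term by term to a Hamiltonian with aperiodic dynamics $\tau^\infty$. That is, for each $t\ne0$ some neutral local observable $a$ has $\tau^\infty_t(a)\ne a$.

Rescaling the $B_a$ by nonzero factors affects neither condition. Our main example is the Hubbard model,

$$
H_0=-\sum_{\langle xy\rangle,\sigma}J_{xy}\,(c^\dagger_{x\sigma}c_{y\sigma}+\text{h.c.})+\sum_x\left(U_x\,n_{x\uparrow}n_{x\downarrow}+v_x\,n_x\right), \tag{2}
$$

with arbitrary bounded real coefficients and $\inf|J_{xy}|>0$.

**Proposition.** *Hypotheses (H1) and (H2) hold in each of the following cases.*

1. *The model (2) with $D=1$, if the $B_a$ generate the number-conserving observables of two adjacent sites.*
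2. *The model (2) in any dimension with all $U_x\ne0$, if the $B_a$ generate all observables of one site and its neighbors, including pair terms.*
3. *The nearest-neighbor spin-½ XXZ model in any dimension, with nonzero transverse exchange and any bounded longitudinal fields, if the $B_a$ generate all observables of one site and its neighbors.*

The proof is in Section I of the Supplemental Material.

***Central Result.***— Suppose that $\omega$ is the limit of the Gibbs states of $H_0$ in boxes $\Lambda\uparrow\mathbb Z^D$. The standard uniqueness theorems provide such a pure phase at every $\beta<\infty$ in one dimension, and at high temperature in any dimension [11].

The nanoscale system is any finite cluster $S$, with $N_s$ states. Restrict $H$ to $\Lambda$ and the grain. Raising the barrier means deleting every term whose support meets $S$, which leaves a bath Hamiltonian $H_B$. We start from

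$$
\sigma\otimes e^{-\beta H_B}/Z_B, \tag{3}
$$

where $\sigma$ is any state of the cluster, and evolve with $H$. Let $\rho(t)$ be the reduced density matrix (RDM) of the cluster. For any eigenbasis $|A\rangle$ of $H$, let $\rho_A$ be the RDM of $|A\rangle$ and let $p_A=e^{-\beta E_A}/Z$.

**Theorem 1.** *Assume (H1), (H2), and that the pure phase $\omega$ is the limit of the Gibbs states in the boxes $\Lambda$. Then the following hold almost surely. The thermal RDM $\rho_{\rm eq}=\lim_N\lim_\Lambda\sum_Ap_A\rho_A$ exists, is nonrandom, and obeys $\|\rho_{\rm eq}-\omega|_S\|_1\le\beta w$. Moreover,*

$$
\lim_{t\to\infty}\ \lim_{N\to\infty}\ \lim_{\Lambda}\ \rho(t)=\rho_{\rm eq}, \tag{4}
$$

$$
\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \limsup_{\Lambda}\ \sup_{|I|\ge T}\ \frac1{|I|}\int_I\|\rho(t)-\rho_{\rm eq}\|_1\,dt=0, \tag{5}
$$

$$
\lim_{N\to\infty}\ \limsup_{\Lambda}\ \sum_Ap_A\,\|\rho_A-\rho_{\rm eq}\|_1=0. \tag{6}
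$$

*The supremum in (5) is over all time intervals of length at least $T$.*

Equation (4) covers both the populations and the coherences. Equation (5) says that, for a given accuracy, one finite grain and one finite time $T$ work for all sufficiently large lattices. The window $I$ may lie arbitrarily late, even beyond the inverse level spacing. Equation (6) is ETH for all eigenstates outside a set of small Gibbs weight.

The initial state can also be pure, as in Ref. [8]. Replace the bath state in (3) by $|B\rangle=\sum_b\sqrt{p_b}\,e^{i\theta_b}|b\rangle$, where $|b\rangle$ are eigenstates of $H_B$, $p_b$ are their Gibbs weights, and the phases are independent and uniform. Section II of the Supplemental Material shows that this changes $\rho(t)$ by $O(N^{-1/2})$ in the mean, uniformly in $t$ and $\Lambda$.

***Large-Grain Model.***— As $N\to\infty$, the matrices $H_G,\Xi_0,\dots,\Xi_k$ become freely independent [12]. Their limits act on

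$$
\mathcal F=\bigoplus_{n\ge0}L^2(\nu)\otimes\big(\mathbb C^{k+1}\otimes L^2(\nu)\big)^{\otimes n}.
$$

The vacuum $1$ is the constant function in the summand $n=0$. Define isometries that add a letter at either end of a word,

$$
\ell_a\zeta=1\otimes e_a\otimes\zeta,\qquad r_a\zeta=\zeta\otimes e_a\otimes1 .
$$

Let $h$ and $h'$ multiply the first and the last $L^2(\nu)$ factor, respectively, by the variable $\varepsilon$. Put $s_a=\ell_a+\ell_a^*$ and $s_a'=r_a+r_a^*$.

Voiculescu's theorem [12] states that, almost surely, the normalized trace of every polynomial in $H_G,\Xi_a$ converges to the vacuum expectation of the same polynomial in $h,s_a$. The vacuum defines a faithful trace on the von Neumann algebra $\mathfrak C$ generated by $h,s_a$. The operators $h',s_a'$ commute with $\mathfrak C$. For every polynomial $c$ in $h,s_a$, reversing the words gives a polynomial $c'$ in $h',s_a'$ with $c1=c'1$.

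Our main tool is the contraction $Y_a=r_a^*$, which removes the last letter. Directly from the definitions,

$$
[Y_a,s_b]=\delta_{ab}|1\rangle\langle1|,\qquad[Y_a,h]=0. \tag{7}
$$

Such operators are known in free probability as a dual system [13].

Let $(\mathcal K,\Omega)$ be the GNS space and vector of $\omega$, and define $L$ by $e^{itL}a\Omega=\tau_t(a)\Omega$. The modular conjugation $\mathsf J$ commutes with $e^{itL}$ and satisfies $\mathsf J\mathfrak M\mathsf J=\mathfrak M'$ and $\mathsf Ja^*\Omega=e^{-\beta L/2}a\Omega$ [11]. On $\mathcal F\otimes\mathcal K$, set

$$
\mathsf H=L+h+\sum_as_a\otimes B_a,\qquad\alpha_t(O)=e^{it\mathsf H}Oe^{-it\mathsf H}. \tag{8}
$$

This is a bounded perturbation of the dynamics on $\mathfrak B=\mathfrak C\,\bar\otimes\,\mathfrak M$. By Araki's perturbation theorem [11, Sec. 5.4], $\alpha$ has a faithful normal KMS state $\omega_V$ at inverse temperature $\beta$.

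**Theorem 2.** *Let $\omega$ be any pure thermal phase, and assume (H1) and (H2). For every $O\in\mathfrak B$ and every normal state $\psi$ of $\mathfrak B$,*

$$
\lim_{t\to\pm\infty}\psi(\alpha_t(O))=\omega_V(O).
$$

Theorem 1 is deduced from Theorem 2 in Section II of the Supplemental Material.

***Derivation.***— We must show that every weak limit point of $\alpha_t(O)$ is a scalar. Steps 1 and 2 show that a limit point commutes with the past and future limits of $Y_a$. Steps 3 and 4 convert it into an operator that commutes separately with the contact operators and with the unperturbed lattice dynamics. Step 5 shows that such an operator is trivial.

*Step 1: Escape from the vacuum.* Define $\iota:\mathcal K\to\mathcal F\otimes\mathcal K$ by $\iota\xi=1\otimes\xi$, and let $Y_a(t)=e^{it\mathsf H}Y_ae^{-it\mathsf H}$. By (7),

$$
[Y_a,\mathsf H]=\iota B_a\iota^*,\qquad\dot Y_a(t)=-i\,e^{it\mathsf H}\iota B_a\iota^*e^{-it\mathsf H}. \tag{9}
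$$

For $a=0$ the commutator is positive. As in the Putnam–Kato theorem [14], integrating (9) and using $\|Y_0\|=1$ gives

$$
\int_{-\infty}^{\infty}\|\iota^*e^{-it\mathsf H}\Psi\|^2\,dt\le\frac2\kappa\|\Psi\|^2. \tag{10}
$$

So $(\mathcal W\Psi)(t)=\iota^*e^{-it\mathsf H}\Psi$ defines a bounded map into $\widetilde{\mathcal K}=L^2(\mathbb R;\mathcal K)$. Operators on $\mathcal K$ will act on $\widetilde{\mathcal K}$ pointwise in $t$.

Let $\theta_\pm$ be the indicator functions of $\pm t>0$. By (9) and (10), as $t\to\pm\infty$ the operator $Y_a(t)$ converges strongly, together with its adjoint, to

$$
Y_a^\pm=Y_a\mp i\,\mathcal W^*B_a\theta_\pm\mathcal W. \tag{11}
$$

These limits commute with $e^{it\mathsf H}$, and

$$
Y_0^--Y_0^+=i\kappa\,\mathcal W^*\mathcal W. \tag{12}
$$

The function $\mathcal W\Psi$ is square integrable and uniformly continuous, so it tends to zero. For a polynomial $c$ in $h,s_a$, we have $\iota^*c^*=\iota^*c'^*$, and $c'$ commutes with $\mathsf H$. Hence, for every such polynomial,

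$$
\iota^*c\,e^{-it\mathsf H}\to0\quad\text{strongly as }t\to\pm\infty. \tag{13}
$$

*Step 2: Limit points commute with both $Y_a^+$ and $Y_a^-$.* Take $O=c\otimes m$, with $c$ a polynomial and $m\in\mathfrak M$. By (7), $[Y_a,O]$ is a finite sum of terms $c_1\iota m\iota^*c_2$. By (13), $[Y_a(t),\alpha_t(O)]\to0$ strongly. Therefore $[Y_a^\pm,\alpha_t(O)]\to0$ weakly as $t\to\pm\infty$.

The same applies to $O^*$. So the limit points at $\pm\infty$ belong to

$$
\mathfrak Z^\pm=\{X\in\mathfrak B:\ [X,Y_a^\pm]=[X^*,Y_a^\pm]=0\ \text{for all }a\}.
$$

These are $\alpha$-invariant von Neumann algebras. Takesaki's theorem [15] says that a subalgebra invariant under the modular group of a faithful normal state is the range of a unique normal conditional expectation preserving that state. Let $\mathbb E$ be this expectation for $\mathfrak Z^-$ and $\omega_V$. By uniqueness, it commutes with $\alpha$.

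Put $O'=O-\mathbb E(O)$. Every limit point of $\alpha_t(O')$ at $-\infty$ lies in both $\mathfrak Z^-$ and $\ker\mathbb E$, so it is zero. Thus $\omega_V(O'^*\alpha_t(O'))\to0$ as $t\to-\infty$. Complex conjugation gives the same limit at $+\infty$; this symmetry is familiar from Foguel's work [16].

If the autocorrelation of a vector under a unitary group tends to zero, its orbit tends weakly to zero. Hence $\alpha_t(O')\to0$ weakly at $+\infty$ too, and the limit points of $\alpha_t(O)$ there also lie in $\mathfrak Z^-$. Exchanging the signs, we conclude that all limit points lie in $\mathfrak Z^+\cap\mathfrak Z^-$.

*Step 3: The Green function.* For nonreal $z$ and a bounded function $f(\varepsilon)$, define

$$
R(z)=(z-\mathsf H)^{-1},\qquad G_f(z)=\iota^*R(z)f(h')\iota,\qquad G=G_1 .
$$

Since $h'$ commutes with $\mathsf H$, we have $G_f(z)^*=G_{\bar f}(\bar z)$. Since $Y_af(h')\iota=0$, Eq. (9) gives

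$$
Y_aR(z)f(h')\iota=R(z)\iota\,B_aG_f(z). \tag{14}
$$

We first show that

$$
\|G(z)\|\le1/\kappa. \tag{15}
$$

The bounded operator $F=\iota^*R(z)^*R(z)\iota$ is positive and injective, and is unchanged under $z\to\bar z$. Equation (14), with $a=0$ and $f=1$, gives $\kappa^2G^*FG\le F$ and $\kappa^2GFG^*\le F$. So $P=\kappa^2G^*G$ satisfies $P^nFP^n\le F$ for every $n$. The powers of $P$ are therefore bounded on each vector in the dense range of $F^{1/2}$. The spectral theorem gives $P\le1$, which is (15).

Next, insert $\iota^*s_a=\iota^*Y_a$ and $\iota^*h=\iota^*h'$ into the identity $\iota^*(z-\mathsf H)R(z)f(h')\iota=\nu(f)$. With (14), this gives

$$
[z-L-\Sigma(z)]\,G_f(z)=\nu(f)+G_{\varepsilon f}(z),\qquad\Sigma(z)=\sum_aB_aG(z)B_a. \tag{16}
$$

This is the operator-valued form of Pastur's equation [17]. Its coefficients are operators on the full lattice, so no bath correlation has been dropped.

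Fix $y>\sum_a\|B_a\|^2/\kappa$ and let $g(\varepsilon)=(\varepsilon+iy)^{-1}$. Since $\varepsilon g=1-iyg$, Eq. (16) yields, for $\operatorname{Im}z>0$,

$$
G_g(z)=[z+iy-L-\Sigma(z)]^{-1}\,[\nu(g)+G(z)]. \tag{17}
$$

By (15), the inverse is a uniformly convergent Neumann series. So $G_g$ is also uniformly bounded in the upper half-plane.

We now pass to the real axis. Use the Fourier transform $\hat\xi(E)=\int e^{iEt}\xi(t)\,dt$ on $\widetilde{\mathcal K}$. For $f\in\{1,g\}$ and $\eta>0$, let $\mathbf G_{f,\eta}$ be the Fourier multiplier $G_f(E+i\eta)$. Write $(T_s\xi)(t)=\xi(t-s)$. For $\xi\in L^1\cap L^2$,

$$
\begin{aligned}
\mathbf G_{f,\eta}\,\xi&=-i\int ds\ T_s\,\theta_+e^{-\eta|t|}\,\mathcal Wf(h')\iota\,\xi(s),\\
\mathbf G_{f,\eta}^*\,\xi&=+i\int ds\ T_s\,\theta_-e^{-\eta|t|}\,\mathcal W\bar f(h')\iota\,\xi(s).
\end{aligned} \tag{18}
$$

By (10), these are Bochner integrals in $\widetilde{\mathcal K}$, and they converge as $\eta\downarrow0$. The uniform bounds then give strong convergence on all of $\widetilde{\mathcal K}$, to bounded operators $\mathbf G_f$ and $\mathbf G_f^*$.

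Combining (18) at $\eta=0$ with (11), and using $\mathcal W^*T_s=e^{is\mathsf H}\mathcal W^*$ and $Y_af(h')\iota=0$, we obtain

$$
Y_a^+f(h')\,\mathcal W^*=\mathcal W^*B_a\mathbf G_f,\qquad Y_a^-\bar f(h')\,\mathcal W^*=\mathcal W^*B_a\mathbf G_f^*. \tag{19}
$$

Let $K$ be the self-adjoint multiplier $E-L$, so that $e^{isK}=e^{-isL}T_s$. Put $\boldsymbol\Sigma=\sum_aB_a\mathbf G_1B_a$. The limit of (17) is

$$
\mathbf G_g=(K+iy-\boldsymbol\Sigma)^{-1}\,(\nu(g)+\mathbf G_1). \tag{20}
$$

The last factor is invertible, because $\operatorname{Im}\nu(g)<0$ and $\operatorname{Im}\mathbf G_1\le0$. In particular, $\mathbf G_g$ has dense range.

*Step 4: Transfer to the lattice.* Let $X\in\mathfrak Z^+\cap\mathfrak Z^-$. By (12), $X$ commutes with $|\mathcal W|$. Take the polar decomposition $\mathcal W=u|\mathcal W|$, and define

$$
\widetilde X=uXu^*,\qquad p=uu^*.
$$

Then $X\mathcal W^*=\mathcal W^*\widetilde X$ and $\widetilde X=p\widetilde Xp$. The operator $X$ commutes with $Y_a^\pm$ and with $h'$. So (19) implies

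$$
\widetilde XZ=pZ\widetilde X\qquad\text{for }Z=B_a\mathbf G_f\ \text{ and }\ Z=B_a\mathbf G_f^*. \tag{21}
$$

First take $X=1$, so that $pZ(1-p)=0$. The case $a=0$ shows that $p$ commutes with $\mathbf G_1$ and $\mathbf G_g$. For general $a$ it follows that $pB_a(1-p)\mathbf G_g=0$. Since $\mathbf G_g$ has dense range and $B_a$ is self-adjoint, $p$ commutes with $B_a$.

We may therefore drop $p$ from (21). The case $a=0$ now shows that $\widetilde X$ commutes with $\mathbf G_1$ and $\mathbf G_g$. The other cases give $[\widetilde X,B_a]\mathbf G_g=0$, so $\widetilde X$ commutes with each $B_a$, and hence with $\boldsymbol\Sigma$. By (20), it commutes with $K$.

Now $e^{-isK}B_ae^{isK}=\tau_s(B_a)$. Thus $\widetilde X$ commutes with the whole algebra $\mathfrak N$ of (H1).

We need one more commutation relation. The Dyson series shows that $e^{itL}e^{-it\mathsf H}\in\mathfrak B$. So, for $b\in\mathfrak M$,

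$$
\mathcal W\,\mathsf Jb\mathsf J=\pi(b)\,\mathcal W,\qquad(\pi(b)\xi)(t)=\mathsf J\tau_{-t}(b)\mathsf J\,\xi(t). \tag{22}
$$

Because (22) also holds for $b^*$, it remains true with $u$ in place of $\mathcal W$. Since $X$ commutes with $\mathsf Jb\mathsf J$, the operator $\widetilde X$ commutes with every $\pi(b)$.

*Step 5: The lattice at infinity.* Let $x_n$ be as in (H2). Along a subsequence, the shifts of $\omega$ converge to a state $\omega_\infty$. This is a KMS state for $\tau^\infty$ [11, Sec. 5.3], and it is faithful because the observable algebra is simple.

For a local observable $a$, let $a_n$ be its translate by $x_n$. Let $b_n$ be a fixed finite linear combination of operators $\tau_s(a_n)$. By the Lieb–Robinson bound, $b_n$ shifted back to the origin converges in norm to the corresponding combination $b$ of the $\tau^\infty_s(a)$.

The operators $a_n\mathsf J\tau_{-t}(b_n)\mathsf J$ asymptotically commute with $m$ and $\mathsf Jm\mathsf J$ for every local $m$. Their weak limit points therefore lie in the center of $\mathfrak M$, and are scalars. Their expectations in $\Omega$ are uniformly Lipschitz in $t$. So, along a further subsequence and for all $t$,

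$$
a_n\mathsf J\tau_{-t}(b_n)\mathsf J\to C(t)\mathbb 1\ \text{ weakly},\qquad C(t)=\lim_n\langle b_n\Omega,e^{-\beta L/2}\tau_t(a_n)\Omega\rangle. \tag{23}
$$

If $b\ne0$, then $\|b_n\Omega\|^2\to\omega_\infty(b^*b)>0$, while $\|Lb_n\Omega\|$ stays bounded. Jensen's inequality then gives

$$
\liminf_n\ \langle b_n\Omega,e^{-\beta L/2}b_n\Omega\rangle>0. \tag{24}
$$

We use (23) and (24) twice. The first use shows that $\mathfrak N'\cap\mathfrak M=\mathbb C$. Let $a\neq0$ be local with definite charge, and take $b_n=a_n$. The product $a^*a_n$ is neutral, so it lies in $\mathfrak N$. An element of $\mathfrak N'\cap\mathfrak M$ therefore commutes with $a^*a_n\mathsf Ja_n\mathsf J$, and with its weak limit $C(0)a^*$. By (24), $C(0)>0$. Operators of definite charge span the local observables, so the element is central and hence scalar.

For the second use, fix $t_1\ne t_2$. By (H2), there is a neutral local $a$ with $\tau^\infty_{t_1}(a)\ne\tau^\infty_{t_2}(a)$. Take $b_n=\tau_{t_1}(a_n)-\tau_{t_2}(a_n)$. By Step 4, $\widetilde X$ commutes with $a_n\pi(b_n)$. By (23) and dominated convergence, it commutes with multiplication by $C(t)$. By (24), $C(t_1)\ne C(t_2)$.

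These bounded continuous functions separate the points of $\mathbb R$, so they generate $L^\infty(\mathbb R)$ as a von Neumann algebra. By Fuglede's theorem, $\widetilde X$ commutes with that algebra. It is therefore multiplication by an operator-valued function $X(t)$. Step 4 places $X(t)$ in $\mathfrak N'\cap\mathfrak M=\mathbb C$ for almost every $t$. Commutation with $e^{isK}$ then forces $X(t)$ to be a constant $\lambda$.

It follows that $(X-\lambda)\mathcal W^*=0$. The closure of the range of $\mathcal W^*$ contains $1\otimes\Omega$, which is separating for $\mathfrak B$. Hence $X=\lambda$.

We have shown that every limit point of $\alpha_t(c\otimes m)$ is a scalar. By invariance of $\omega_V$, that scalar is $\omega_V(c\otimes m)$. These operators span a dense subspace of the GNS space of $\omega_V$, on which $\alpha$ acts unitarily. So $\alpha_t(O)\to\omega_V(O)$ weakly in that space for every $O\in\mathfrak B$. For bounded families this implies convergence in every normal state, which proves Theorem 2. ∎

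***Discussion.***— Neither hypothesis can simply be removed from Theorem 2. Without (H1), a site could be absent from every term of the Hamiltonian, and it would never relax. For (H2), take a Hubbard chain with nonzero hoppings and summable coefficients. The proof of (H1) still applies, but the total energy is a bounded conserved observable.

The grain and the lattice play different roles. The grain removes conservation laws, through Steps 1–4. The lattice absorbs the excess energy and fixes the temperature, through Step 5. Theorem 2 also applies to observables of the grain. It therefore describes a many-level system coupled by a random matrix to a few sites of a real lattice, which is a local version of the model of Ref. [8].

The proof gives no estimate of the relaxation time, or of the grain size needed for a given accuracy. Both may depend strongly on the disorder and on the distance from the cluster to the grain. The result thus does not exclude many-body localization at fixed $N$. It also does not decide whether the decay has the Gaussian onset and exponential tail proposed in Ref. [8]. The initial states are local disturbances of equilibrium, and global quenches are not covered.

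Several ideas have precedents. Dual systems have been used to prove regularity of spectral measures [13]. Incoming and outgoing representations were used to prove ergodicity of classical systems coupled to a free field [18]. Step 5 is related to the argument that determines modular spectra from asymptotic commutativity [19]. A Baire category argument shows that generic faithful normal states on a type III$_1$ factor with separable predual have ergodic modular dynamics [20], but it supplies no local Hamiltonian.

In summary, under (H1) and (H2), one large random-matrix grain makes an interacting lattice thermalize each of its clusters, at any coupling strength and any nonzero temperature. The number of random parameters needed does not depend on the size of the bath.

---

# Supplemental Material

## I. Hubbard and XXZ lattices

Here we prove the Proposition. We take $Q$ to be the particle number in case 1, and $Q=0$ otherwise. The algebra $\mathfrak N$ is $\tau$-invariant, so it contains $[H_0,m]$ whenever it contains the local observable $m$.

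**Hypothesis (H2).** The coefficients are bounded, so the shifted Hamiltonians converge along some sequence $x_n\to\infty$. The limit has the same form, and all its hopping amplitudes are nonzero.

Suppose that $\tau^\infty_t$ fixes every neutral local observable for some $t\ne0$. Consider the sector with one particle, or one flipped spin. Neutral observables act irreducibly there. The Hamiltonian in this sector is a bounded nearest-neighbor operator $\mathsf h$, and $e^{it\mathsf h}$ must be a scalar.

Hence $\mathsf h$ has finite spectrum, and $P(\mathsf h)=0$ for a monic polynomial $P$ of some degree $m$. But the matrix element of $P(\mathsf h)$ between the sites $0$ and $me_1$ is a product of $m$ nonzero hopping amplitudes. This is a contradiction.

**Hypothesis (H1), case 1.** Suppose that $\mathfrak N$ contains the neutral observables of an interval $[x,y]$ with $x<y$. Subtracting the terms inside this interval from $[H_0,n_{y\sigma}]$ shows that $c^\dagger_{y\sigma}c_{y+1,\sigma}-\text{h.c.}$ lies in $\mathfrak N$. A further commutator with $n_{y\sigma}$ separates the two terms.

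Commutators with the bilinears already present give all bilinears $c^\dagger c$ on $[x,y+1]$, and these generate its neutral observables. The left end is treated in the same way. Induction proves (H1).

**Hypothesis (H1), case 2.** Let $\Lambda_r=\{x:|x|_1\le r\}$, with the contact on $\Lambda_1$. Suppose that $\mathfrak N$ contains all observables of $\Lambda_r$ for some $r\ge1$.

Fix a Majorana operator $\gamma$ at the origin, with $\gamma^2=1$. Call an odd local operator $f$ *accessible* if $\gamma f\in\mathfrak N$. Accessible operators form a linear space with the following properties.

- Every odd operator $o$ on $\Lambda_r$ is accessible. If $f$ is accessible, then $of=(o\gamma)(\gamma f)\in\mathfrak N$.
- If $f$ is accessible, so is $[H_0,f]$. Indeed, $\gamma[H_0,f]=[H_0,\gamma f]-[H_0,\gamma]f$, and $[H_0,\gamma]$ is an odd operator on $\Lambda_1$.
- Accessible operators supported away from the origin are closed under adjoints and triple products, because they anticommute with $\gamma$.

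Let $\mathcal V$ be the space of real functions $\phi$ on the sphere $|y|_1=r+1$ for which $c_\sigma(\phi)=\sum_y\phi(y)c_{y\sigma}$ is accessible for both spins. For $x\in\Lambda_r$, define $\phi_x(y)=J_{xy}$ if $y$ is a neighbor of $x$, and $\phi_x(y)=0$ otherwise. The commutator $[H_0,c_{x\sigma}]$ equals $c_\sigma(\phi_x)$ plus an odd operator on $\Lambda_r$. So $\phi_x\in\mathcal V$.

For $\phi,\phi'\in\mathcal V$, the operator $[H_0,c_\uparrow(\phi)]$ is accessible and supported away from the origin. The anticommutation relations give

$$
\Big[\big\{[H_0,c_\uparrow(\phi)],\,c_\downarrow(\phi')\big\},\,c^\dagger_\downarrow(\phi')\Big]=c_\uparrow(U\phi'^2\phi), \tag{S1}
$$

where the product on the right is pointwise. The same holds with the spins exchanged. Thus $\mathcal V$ is stable under multiplication by $U\phi_x^2$. Taking a polynomial of this function shows that $\mathcal V$ is stable under multiplication by the indicator $\chi_x$ of the support of $\phi_x$.

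Each site $y$ of the sphere is determined by its nonempty set of neighbors in $\Lambda_r$. If there is one such neighbor, it is $\pm re_i$, and $y=\pm(r+1)e_i$. If there are several, each coordinate of $y$ is the value of largest modulus that this coordinate takes among them.

Start from $\phi_{x_0}$ for a neighbor $x_0\in\Lambda_r$ of $y$. Multiply by $\chi_x$ for each neighbor $x\in\Lambda_r$ of $y$, and by $1-\chi_x$ for every other $x\in\Lambda_r$. The result is a nonzero multiple of $\delta_y$. So every $c_{y\sigma}$ and $c^\dagger_{y\sigma}$ on the sphere is accessible, and $\mathfrak N$ contains all observables of $\Lambda_{r+1}$. Induction proves (H1).

**Hypothesis (H1), case 3.** We use the same induction, and write $\sigma^i(\phi)=\sum_y\phi(y)\sigma^i_y$. For $x\in\Lambda_r$, the commutator $[H_0,\sigma^3_x]$ is an operator on $\Lambda_r$ plus a nonzero multiple of

$$
\sigma^1_x\sigma^2(\chi_x)-\sigma^2_x\sigma^1(\chi_x).
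$$

Anticommutators with $\sigma_x^1$ and $\sigma_x^2$ show that $\sigma^2(\chi_x)$ and $\sigma^1(\chi_x)$ lie in $\mathfrak N$. The identity $[\sigma^1(\phi),\sigma^2(\phi')]=2i\sigma^3(\phi\phi')$ and its cyclic versions then give all three components for every product of the $\chi_x$. As in case 2, these products span all functions on the sphere. ∎

## II. Finite grains and finite lattices

Here we deduce Theorem 1 from Theorem 2. We work on the event of probability one on which all normalized traces converge and $\|\Xi_a\|\to2$ [12]. Write $\omega_{N,\Lambda}$ for the Gibbs state of $H$.

**Convergence at fixed time.** We use quantum belief propagation [21]. For self-adjoint matrices $H_s=H_0+sV'$,

$$
e^{-\beta H_s}=\Gamma_s\,e^{-\beta H_0}\,\Gamma_s^*,\qquad\partial_s\Gamma_s=-\frac\beta2\left(\int f_\beta(t)\,e^{itH_s}V'e^{-itH_s}\,dt\right)\Gamma_s,\qquad\Gamma_0=1. \tag{S2}
$$

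Here $f_\beta$ is the probability density with Fourier transform $\tanh(\beta E/2)/(\beta E/2)$, and $\Gamma_s=1$ if $\beta=0$. In particular, $\|\Gamma_1^{\pm1}\|\le e^{\beta\|V'\|/2}$.

Apply (S2) with $V'=V$ and with $V'=H_B-H_0$. Each is a fixed polynomial in $H_G,\Xi_a$ with local coefficients. By the Dyson series and the Lieb–Robinson bound, $\Gamma_1$ and every evolved local observable $O(t)$ can be approximated in norm by fixed polynomials of the same kind, uniformly in large $\Lambda$ and $N$. The same polynomials in $h,s_a$ approximate the corresponding elements of $\mathfrak B$.

In the Gibbs state of $H_0$, the expectation of each monomial factorizes into a normalized trace on the grain and a lattice expectation. Both factors converge. Taking $\Lambda\uparrow\mathbb Z^D$ and then $N\to\infty$, all fixed-time expectations in $\omega_{N,\Lambda}$ therefore converge to those of the dynamics $\alpha$ in a vector state of $\mathfrak B$. The same holds for the state (3), which is obtained from the Gibbs state of $H_B$ by conjugating with $(N_s\sigma)^{1/2}$.

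The limit of $\omega_{N,\Lambda}$ is normal and $\alpha$-invariant, so it equals $\omega_V$ by Theorem 2. Thus $\rho_{\rm eq}=\omega_V|_S$. Applying Theorem 2 to the limit of (3) proves (4).

Let $\mathcal S$ denote relative entropy, and let $\omega_0$ be the Gibbs state of $H_0$ on $\Lambda$ and the grain. Pinsker's inequality gives

$$
\|\omega_{N,\Lambda}-\omega_0\|_1^2\le\mathcal S(\omega_{N,\Lambda}\|\omega_0)+\mathcal S(\omega_0\|\omega_{N,\Lambda})=\beta\,(\omega_0-\omega_{N,\Lambda})(V).
$$

Hence $\|\omega_{N,\Lambda}-\omega_0\|_1\le\beta\|V\|$, and in the limit $\|\rho_{\rm eq}-\omega|_S\|_1\le\beta w$.

**Eigenstates.** The remaining claims rest on the principle that an autocorrelation function at early times controls later time averages [22]. Let $O$ be a self-adjoint observable of the cluster, centered so that $\omega_{N,\Lambda}(O)=0$ and scaled so that $\|O\|\le1$. Define

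$$
\delta=\frac2T\int_0^T|\omega_{N,\Lambda}(O(t)O)|\,dt.
$$

By fixed-time convergence and Theorem 2, $\delta\to0$ when the limits in $\Lambda$, $N$ and $T$ are taken in that order.

Let $I$ be any interval of length $T$, and let $\chi:I\to[-1,1]$ be measurable. Put $\bar O=T^{-1}\int_I\chi(t)O(t)\,dt$. Stationarity gives

$$
\omega_{N,\Lambda}(\bar O)=0,\qquad\omega_{N,\Lambda}(\bar O^2)\le\delta. \tag{S3}
$$

For $\chi=1$, we have $\langle A|\bar O|A\rangle=\langle A|O|A\rangle$. Therefore $\sum_Ap_A\langle A|O|A\rangle^2\le\delta$. The left side does not depend on $T$, and finitely many observables control the trace norm on $S$. This proves (6).

**Late times.** Denote the state (3) by $\psi_0$. Its relative entropy satisfies

$$
\mathcal S(\psi_0\|\omega_{N,\Lambda})\le\log N_s+2\beta\|H-H_B\|\le\mathcal S_0,
$$

where $\mathcal S_0$ is independent of $\Lambda$ and of large $N$. We use the Gibbs variational principle, the Golden–Thompson inequality, and the bound $e^{\lambda x}\le1+\lambda x+x^2e^\lambda$ for $|x|\le1$ and $\lambda>0$. With (S3), they give

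$$
\lambda\,\psi_0(\bar O)\le\mathcal S_0+\log\omega_{N,\Lambda}(e^{\lambda\bar O})\le\mathcal S_0+\delta e^\lambda .
$$

Choose $\chi(t)=\operatorname{sgn}\psi_0(O(t))$ and, for $0<\delta<1$, choose $\lambda=\log(1/\delta)$. Then

$$
\frac1T\int_I|\psi_0(O(t))|\,dt\le\frac{\mathcal S_0+1}{\log(1/\delta)}, \tag{S4}
$$

wherever $I$ lies. A longer interval can be covered by intervals of length $T$ at the cost of a factor of two. This proves (5). ∎

**Pure bath states.** We use dynamical typicality [23]. The phase average of $|B\rangle\langle B|$ is the Gibbs state of $H_B$. Let $O_B=\operatorname{Tr}_S[\sigma O(t)]$, so that $\|O_B\|\le1$. The variance of $\langle B|O_B|B\rangle$ over the phases is

$$
\sum_{b\ne b'}p_bp_{b'}\,|\langle b|O_B|b'\rangle|^2\le\max_bp_b .
$$

Without its grain terms, $H_B$ has an $N$-fold degenerate spectrum. For large $N$ those terms have norm at most $2w$. So the lowest $N$ levels of $H_B$ lie within $4w$ of each other, and $\max_bp_b\le e^{4\beta w}/N$. The mean change in the RDM is therefore $O(N^{-1/2})$, uniformly in $t$ and $\Lambda$.
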